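\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{The Cost of Excluding Descendants in Hierarchical Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of $k$ hierarchical targets in a tree of noisy data streams whose means add up from $K$ leaves. Vakili, Zhao, Liu and Chuah gave the sample bound $O(k\log K+k\log\frac1\epsilon)$ for error probability $\epsilon$, assuming that detected targets can be removed from later measurements. We determine the sample complexity without this assumption. For fixed threshold, gap and noise level, it is $\Theta(k\log K+k^2\log\frac1\epsilon)$ under sub-Gaussian noise and $\Theta(k\log K+k^{b/(b-1)}\log\frac1\epsilon)$ when only a moment of order $b\in(1,2]$ is bounded. Our bounds are also tight in the threshold, gap and noise level, and the optimal strategy does not need to know $k$. For every target set, the worst-case coefficient of $\log\frac1\epsilon$ is given by minimum cuts in the tree. When a measurement may combine $m$ prefix rules, the worst-case coefficient is $\Theta(\lceil k/m\rceil^{b/(b-1)})$. Under sub-Gaussian noise, a linear dependence on $k$ thus requires order $\sqrt k$ rules, and that many suffice.
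\end{abstract}

\section{Introduction}

We study the search for anomalous nodes in a tree of data streams with unknown distributions. One node is sampled at a time, and the mean of each internal node is the sum of the means of its children. A node is a \emph{hierarchical target} if its mean exceeds a threshold once the targets below it have been excluded. All targets must be identified with probability at least $1-\epsilon$ from as few samples as possible.

Vakili, Zhao, Liu and Chuah~\cite{VZLC} posed the sampling problem for hierarchical targets and proposed the Confidence Bounds based Random Walk (CBRW). For $k$ targets in a tree with $K$ leaves, they repeat the search for one target and state the bound
\begin{equation}\label{old}
O\big(k\log K+k\log\tfrac1\epsilon\big).
\end{equation}
They also observe that heavy tails do not change the order of each search. The bound rests on one assumption~\cite[Sec.~V-A]{VZLC}: a target, once found, can be removed from subsequent observations.

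Removal is not among the actions of the sampling model. A strategy that can only sample nodes must estimate the means of the detected targets and subtract them, and the estimation errors accumulate. We ask whether a better strategy avoids this loss, and how much ability to remove is needed to reach or beat~\eqref{old}.

\subsection{Applications}

{\bf Hierarchical heavy hitters with one counter:} The leaves are network flows and the internal nodes are address prefixes. Traffic rates add, and the targets are the hierarchical heavy hitters (HHHs) of~\cite{CKMS}. Sampling a node amounts to pointing a counter at a prefix for one period. This is the application for which~\cite{VZLC} introduces hierarchical targets.

{\bf Measurement with a limited rule table:} A switch can keep a subprefix out of a counter by installing a rule of higher priority~\cite{JYR}. Removing $k$ targets can take $k$ extra rules, so the size of the rule table limits how much can be removed.

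\subsection{Main Results}

Let $\eta$ be the threshold and $\delta$ the gap around it. Let the noise have central $b$th moment at most $\sigma^b$, and put $q=b/(b-1)$. Sub-Gaussian noise corresponds to $q=2$. We show that the minimax sample complexity is of order
\begin{equation}\label{main}
\Big(1+\Big(\frac\sigma\eta\Big)^{q}\Big)k\log K
+\Big(\frac\sigma\delta\Big)^{q}\Big(k\log\log K+k^{q}\log\frac1\epsilon\Big).
\end{equation}
No strategy therefore attains~\eqref{old} by sampling nodes alone, and the loss is a power of $k$ that grows without bound as the tails become heavier. In the other direction, the small gap $\delta$ multiplies only $\log\log K$.

The factor $k^q$ is the worst case of a quantity $W(S)$ defined by minimum cuts around the target set $S$. For every $S$, we show that $W(S)$ gives the order of the worst-case coefficient of $\log\frac1\epsilon$. With $m$ rules per measurement, $k^q$ is replaced by $\lceil k/m\rceil^q$ in this coefficient. The reliability term of~\eqref{old} has the right order when $m$ is of order $k^{1/b}$, and it can be improved by a factor of $k$ when $m\ge k$.

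\subsection{Related Work}

{\bf Active search on trees:} The strategies in~\cite{WCZ,GCZ,HDS} look for targets at the leaves. Wang, Cohen and Zhao~\cite{WCZ} obtain a bound linear in $k$ without removal. There, the distribution of a node is a known function of its level and the number of targets below it, so nothing has to be estimated before subtracting. Wolff et al.~\cite{HDS} allow unknown parameters, assume removal, and leave hierarchical targets to future work. We know of no earlier superlinear sample lower bound for hierarchical targets, and of no order-optimal strategy without removal.

{\bf HHHs in data streams:} The accumulation of errors from subtracted descendants is familiar in streaming algorithms~\cite{CKMS,MST}. Hershberger et al.~\cite{HSST} proved a quadratic space lower bound for deterministic one-pass computation of HHHs. This is the closest analogue of our lower bound, but it concerns the memory of an algorithm that sees every packet. Binary search across levels, which we use, also appears in private detection of heavy nodes~\cite{Lumber}.

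{\bf Optimal design and pure exploration:} By Elfving's theorem~\cite{Elfving}, the cost of estimating a linear functional is the square of the least $\ell_1$ norm with which it can be written in terms of the available measurements. For Gaussian noise, optimization problems of this kind describe the complexity of general identification tasks as $\epsilon\to0$~\cite{CGLQW,DMSV}. We evaluate the relevant quantity for hierarchical targets, extend it to heavy tails, and give bounds that are tight at every $\epsilon\le\frac14$. We borrow the division into search and verification from~\cite{Karnin}, backtracking walks from~\cite{FRPU,VZLC}, and random linear checks from~\cite{Freivalds}. Our cuts are parsimony scores in the sense of~\cite{Fitch}.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

The tree is complete and binary, with root $\rho$ and $K=2^L$ leaves, where $L\ge4$. Leaves are at level $0$. We write $u\preceq v$ if $u$ lies in the subtree of $v$, and $u\prec v$ if also $u\ne v$. Each sample of node $v$ is an independent draw $X_v$ from a distribution $f_v$ with mean $\mu_v$. Leaf means are nonnegative, the mean of an internal node is the sum of the means of its children, and
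\begin{equation}\label{moment}
\E|X_v-\mu_v|^b\le\sigma^b,\qquad 1<b\le2 .
\end{equation}

For a set $P$ of nodes, let $D_P(v)$ consist of the maximal elements of $\{u\in P:u\prec v\}$. The \emph{region} $R_P(v)$ is the set of leaves in the subtree of $v$ that lie in no subtree rooted in $D_P(v)$. The \emph{residual} is
\[
r_P(v)=\sum_{x\in R_P(v)}\mu_x=\mu_v-\sum_{u\in D_P(v)}\mu_u .
\]
The target set $S$ is defined from the leaves upward: $v\in S$ if and only if $r_S(v)>\eta$. A \emph{model} is a family $\mathcal F=\{f_v\}$ as above that satisfies the gap condition
\begin{equation}\label{gap}
|r_S(v)-\eta|\ge\delta\quad\text{for all }v .
\end{equation}

A strategy samples nodes adaptively, possibly at random, and stops at a time $T$ with a declared set. It is \emph{$\epsilon$-reliable} if, under every model, it stops and declares $S$ with probability at least $1-\epsilon$. It knows $b,\sigma,\eta$ and $\delta$, but has no bound on $|S|$. This is the case of~\cite{VZLC} with additive means and a common threshold. Unlike CBRW, our strategy uses the value of $\delta$.

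Throughout, $0<\epsilon\le\frac14$ and $0<17\delta\le\min\{\eta,\sigma\}$. We write
\[
q=\frac b{b-1},\qquad n_\delta=(\sigma/\delta)^q,\qquad n_\eta=1+(\sigma/\eta)^q ,
\]
so that $q\ge2$ and $n_\eta\le n_\delta$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $b$.

\subsection{Concentration, Sequential Tests, and Change of Measure}

Fix $\gamma=2^{-q}/16$ and $A=(25600/\gamma)^{q-1}$, and let $n(d)=\lceil A d^{q-1}n_\delta\rceil$. Independent centered variables satisfy $\E|\sum Y_i|^b\le2\sum\E|Y_i|^b$~\cite{vBE}. Let $e_1,e_2,\dots$ be the errors of finitely many independent sample means, each from $n(d)$ samples, and let $a_i$ be fixed numbers. Applying the inequality to the individual samples, and using Doob's maximal inequality, gives
\begin{equation}\label{conc}
\Prob\Big[\max_t\Big|\sum_{i\le t}a_ie_i\Big|\ge\frac\delta8\Big]
\le\Big(\frac8\delta\Big)^b\,\E\Big|\sum_ia_ie_i\Big|^b
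\le\frac{\gamma}{200\,d}\sum_i|a_i|^b .
\end{equation}

We use noisy binary search~\cite{FRPU} in the following form. Suppose that a nondecreasing sequence of at most $L+1$ bits can be queried, and that each answer is correct with conditional probability at least $\frac23$. Then $O(\log(L/p))$ queries find the first $1$, or report that there is none, with probability at least $1-p$. The algorithm walks on a balanced search tree with an infinite chain below each leaf. At each step, three bits determine the correct move, so constant-size majorities make the move correct with probability at least $\frac34$, and Azuma's inequality applies.

For positive integers $\alpha,\beta$, the test $\mathcal L(\alpha,\beta)$ repeats independent copies of a trial that passes or fails. It accepts when passes lead by $\alpha$ and rejects when failures lead by $\beta$. The following facts about gambler's ruin are standard.
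\begin{itemize}
\item If the pass probability is at least $\frac23$, the test rejects with probability at most $2^{-\beta}$ and uses at most $3\alpha$ trials in expectation.
\item If it is at most $\frac13$, the test accepts with probability at most $2^{-\alpha}$ and uses at most $3\beta$ trials in expectation.
\item In all cases, it uses at most $(\alpha+\beta)^2$ trials in expectation.
\end{itemize}

Finally, let $\mathcal F,\mathcal F'$ be any two families of distributions. Let $N_v$ count the samples of $v$, and let $E$ be the event that the strategy stops with a given declaration. If $\E_{\mathcal F}T<\infty$, the chain rule and data processing give (see~\cite{KCG})
\begin{equation}\label{com}
\sum_v\E_{\mathcal F}[N_v]\,\KL(f_v\|f'_v)\ge\kl\big(\Prob_{\mathcal F}[E],\Prob_{\mathcal F'}[E]\big),
\end{equation}
where $\kl$ is the binary relative entropy. For an $\epsilon$-reliable strategy and two models with different target sets, the left side is therefore at least $\kl(1-\epsilon,\epsilon)\ge\frac14\log\frac1\epsilon$.

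\section{An Active Inference Strategy: DCC}

The Descend, Climb and Certify (DCC) strategy runs in phases $s=1,2,4,\dots$, where $s$ is a guessed bound on $|S|$. Each phase uses fresh samples. It first searches for a candidate set and then tries to certify it.

\subsection{Searching for a Candidate}

A \emph{coarse test} of a node averages $\lceil An_\eta\rceil$ samples and is positive if the average exceeds $3\eta/4$. A \emph{descent} from $v$ is a walk of $4L$ steps that starts at $v$. In each step, coarse tests are applied to the current node and its children. If the current node is negative, the walk moves to its parent, or stays if it is at $v$. Otherwise it moves to a positive child, or stays if there is none. One of the first $4L$ positions is then drawn uniformly. The descent returns the path from $v$ to the leftmost leaf in the subtree of that position.

The search calls the following procedure at the root.

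\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textsc{Explore}$(v)$
\begin{enumerate}
\item Run a descent from $v$. Write its path as $z_0,\dots,z_l=v$, with $z_0$ a leaf. For $i\ge1$, let $y_i$ be the child of $z_i$ off the path. Set $U=\emptyset$ and $j=0$.
\item Find the least $i\in\{j,\dots,l\}$ with $g_i:=\mu_{z_i}-\sum_{u\in U}\mu_u>\eta$. If there is none, return $U$. Otherwise set $j=i$.
\item If $i\ge1$, $y_i$ has not been explored, and $\mu_{y_i}>\eta$, add the output of \textsc{Explore}$(y_i)$ to $U$. Otherwise \emph{mark} $z_i$, store the mean $\hat\mu_{z_i}$ of $n(s)$ fresh samples, and set $U=\{z_i\}$. Go to step 2.
\end{enumerate}}}
\medskip

Step 2 is carried out by noisy binary search. A query at $i$ averages $n(1)$ fresh samples of $z_i$, subtracts the stored values $\hat\mu_u$ for $u\in U$, and compares the result with $\eta$. The comparison in step 3 is a majority vote over averages of $n(1)$ samples. Both decisions are run with error parameter $p=\gamma^2/(98s)$. The phase is abandoned if it would exceed $s$ marks or $24s/\gamma$ calls. Otherwise the marked nodes form the candidate $P$.

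The stored estimates are reused throughout the search. Refreshing them after every mark would cost a further factor of $s$.

\subsection{Certifying a Candidate}

Let $C(P)$ consist of the nodes of $P$, their children, and the root. For $c\in C(P)$, let $\kappa_P(c)$ be the least number of tree edges whose deletion separates $R_P(c)$ from $D_P(c)$. It is zero if either set is empty. Define
\begin{equation}\label{W}
d_c=1+\kappa_P(c),\qquad W(P)=\sum_{c\in C(P)}d_c^{\,q}.
\end{equation}

\begin{lemma}\label{structure}
For every set $P$ of nodes, the following hold.
\begin{enumerate}
\item[(i)] If $P\neq S$, there is $c\in C(P)$ such that either $c\in P$ and $r_P(c)\le\eta-\delta$, or $c\notin P$ and $r_P(c)\ge\eta+\delta$.
\item[(ii)] For $c\in C(P)$, the residual $r_P(c)$ is a signed sum of at most $d_c$ node means. The nodes and signs depend only on $P$ and $c$.
\item[(iii)] $\sum_{c\in C(P)} d_c\le\sum_{c\in C(P)}(1+|D_P(c)|)\le5|P|+1$.
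\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Say that an estimate of $r_P(c)$ \emph{agrees} with $P$ if it exceeds $\eta$ exactly when $c\in P$. Certification begins with a \emph{screen}. It forms the mean $\tilde\mu_c$ of $n(s)$ fresh samples for each $c\in C(P)$ and sets $\tilde r(c)=\tilde\mu_c-\sum_{u\in D_P(c)}\tilde\mu_u$. The phase ends unless every $\tilde r(c)$ agrees with $P$.

Next, a \emph{round} runs $\mathcal L(2,\lceil\log_2(18s/d_c)\rceil)$ for each $c\in C(P)$. A trial of this test estimates the signed sum in Lemma~\ref{structure}(ii) from $n(d_c)$ fresh samples per term, and passes if the estimate agrees with $P$. The round passes if all these tests accept. With rounds as trials, DCC runs the \emph{outer test}
\[
\mathcal L\big(\lceil\log_2(8/\epsilon)\rceil,\ \lceil\log_2(1/\gamma)\rceil\big).
\]
If it accepts, DCC declares $P$. Otherwise the next phase begins.

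\section{Performance Analysis}

\subsection{The Sample Complexity of DCC}

Let $B(s)=n_\eta\,s\log K+n_\delta\,(s\log\log K+s^q)$.

\begin{lemma}\label{search}
The search in phase $s$ uses $O(B(s))$ samples. If $s\ge|S|$, it produces $P=S$ with probability at least $1-3\gamma$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{upper}
DCC is $\epsilon$-reliable. Under every model with $|S|=k\ge1$,
\[
\E T=O\big(B(k)+n_\delta W(S)\log\tfrac1\epsilon\big).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

By Lemma~\ref{structure}(iii), $k\le W(S)\le(6k)^q$, and both orders occur. If $S$ is the set of all leaves of one subtree, a single edge cuts it off and $W(S)=\Theta(k)$. If $S$ consists of $k$ leaves of which no two are siblings, then $\kappa_S(\rho)=k$ and $W(S)=\Theta(k^q)$.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{lower}
Let $S\ne\emptyset$ be the target set of some model. There is a model with target set $S$ under which every $\epsilon$-reliable strategy has
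\[
\E T=\Omega\big(n_\delta W(S)\log\tfrac1\epsilon\big).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{minimax}
For $1\le k\le K/2$,
\[
\inf_{\epsilon\text{-reliable strategies}}\ \sup_{\mathcal F:\,1\le|S|\le k}\E_{\mathcal F}T
=\Theta\big(n_\eta\,k\log K+n_\delta\,k\log\log K+n_\delta\,k^q\log\tfrac1\epsilon\big).
\]
DCC attains this order for all $k$ simultaneously.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

For $b=2$, both lower bounds use only Gaussian distributions of variance $\sigma^2$. Since a sub-Gaussian distribution with variance proxy $\sigma^2$ satisfies~\eqref{moment}, the theorems hold for the sub-Gaussian class with $q=2$.

A simple example shows where $k^2$ comes from. Take an even $t$ and place $t/2$ pairs of sibling leaves in each quarter of the tree. Each pair has total mean $3\eta$, and all other leaves have mean zero. The smaller leaf of a pair has mean $(\eta+\delta)/t$ in the left half of the tree and $(\eta-\delta)/t$ in the right half. The targets are the $2t$ larger leaves and the left child of the root.

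Exchanging the two small values makes the right child a target instead. This changes no internal mean, and it changes leaf means by at most $2\delta/t$. By~\eqref{com}, distinguishing the two Gaussian models takes $\Omega(t^2(\sigma/\delta)^2\log\frac1\epsilon)$ samples. Knowing the number of targets and the positions of all leaf targets thus does not remove the quadratic cost.

\section{Extensions and Discussions}

\subsection{Measurements with Several Prefix Rules}

An \emph{$m$-rule probe} labels at most $m$ nodes as included or excluded. A leaf is counted if the lowest labeled node on its path to the root exists and is included. The probe returns one independent sample whose mean is the total mean of the counted leaves and whose distribution satisfies~\eqref{moment}. A model now specifies a distribution for each probe. Sampling a node is the case $m=1$, and $m=k+1$ permits the removal of any $k$ targets.

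\begin{theorem}\label{rules}
With $m$-rule probes, there is an $\epsilon$-reliable strategy such that, under every model with $|S|=k\ge1$,
\[
\E T=O\big(B(k)+n_\delta\lceil k/m\rceil^q\log\tfrac1\epsilon\big).
\]
For $1\le k\le K/2$, there is a model with $k$ targets under which every $\epsilon$-reliable strategy has $\E T=\Omega(n_\delta\lceil k/m\rceil^q\log\frac1\epsilon)$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

As $\epsilon\to0$, the optimal coefficient of $\log\frac1\epsilon$ is therefore $O(n_\delta k)$ if and only if $m=\Omega(k^{1/b})$. We do not claim that the term $B(k)$ is optimal for $m>1$.

\subsection{Poisson Packet Counts}

For independent Poisson flows, light nodes have little noise. One might hope to recover~\eqref{old} by adding up the light parts of a region instead of subtracting the heavy ones. The next result rules this out.

\begin{theorem}\label{poisson}
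Replace~\eqref{moment} by the assumption that every $f_v$ is Poisson. Let $k$ be a power of two with $2\le k\le K/2$. There is a model with $k$ targets under which every $\epsilon$-reliable strategy that samples nodes has
\[
\E T\ge\frac{\eta}{16\delta^2}\,k\,\min\Big\{k,\log_2\frac Kk\Big\}\log\frac1\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Once $k\ge\log_2(K/k)$, the logarithms of the search space and of the reliability multiply.

\section{Conclusion}

We determined the sample complexity of detecting hierarchical targets in additive data streams, up to constants that depend only on the moment order. Excluding descendants raises the worst-case coefficient of $\log\frac1\epsilon$ to order $k^{b/(b-1)}$. Minimum cuts describe this cost for each target set, and $m$ prefix rules reduce the worst case to $\lceil k/m\rceil^{b/(b-1)}$. Level-dependent thresholds, an unknown gap, and the optimal search cost with several rules remain open.

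\section*{Appendix A}

We use the following \emph{climbing observation}. Starting from $v\notin P$, move upward until the current node is the root or has its parent in $P$. The node $c$ reached belongs to $C(P)\setminus P$, and $R_P(v)\subseteq R_P(c)$.

\begin{proof}[Proof of Lemma~\ref{structure}]
(i) Let $v$ be a node of lowest level in the symmetric difference of $P$ and $S$. Then $r_P(v)=r_S(v)$. If $v\in P\setminus S$, take $c=v$. If $v\in S\setminus P$, climbing gives $c\in C(P)\setminus P$ with $r_P(c)\ge r_P(v)\ge\eta+\delta$.

(ii) Take the subtree of $c$ and delete all nodes strictly below $D_P(c)$. In the resulting tree $\mathcal T_c$, delete a minimum edge cut between $R_P(c)$ and $D_P(c)$. Put $\chi=1$ on the components that meet $R_P(c)$, and $\chi=0$ elsewhere. Then
\[
r_P(c)=\chi(c)\mu_c+\sum_{z\in\mathcal T_c\setminus\{c\}}\big(\chi(z)-\chi(\mathrm{parent}(z))\big)\mu_z .
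\]
Indeed, the coefficient of a leaf mean $\mu_x$ telescopes to the value of $\chi$ at the lowest node of $\mathcal T_c$ on the path from $c$ to $x$. This is $1$ exactly when $x\in R_P(c)$. Only cut edges contribute to the sum over $z$.

(iii) Cutting above each node of $D_P(c)$ shows that $\kappa_P(c)\le|D_P(c)|$. Also $|C(P)|\le3|P|+1$. Suppose that $u\in D_P(c)\cap D_P(c')$, where $c'\prec c$ both lie in $C(P)$. Then $c'\notin P$, so the parent of $c'$ is in $P$, and this parent must be $c$. Hence each $u\in P$ lies in at most two of the sets $D_P(c)$, and in at most one with $c\notin P$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{search}]
Each iteration of steps 2--3 marks a node, makes a call, or returns. There are thus $O(s)$ iterations, and their decisions use $O(n_\delta\log(Ls))$ samples each. The descents use $O(sLn_\eta)$ samples and the stored estimates use $O(n_\delta s^q)$. The total is $O(B(s))$.

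Now let $k=|S|\le s$. Assign in advance to every node an independent descent and an independent estimate $\hat\mu_v$, to be revealed when needed. The \emph{ideal run} uses these descents, makes all decisions in steps 2--3 from the true means, and is never abandoned. It depends on the descents alone.

\emph{The ideal run marks exactly $S$.} We show by induction on the level that a call at $v$ marks exactly the targets in the subtree of $v$, once each, and returns the maximal ones. Let $Q$ be the set marked so far during the call, including its subcalls. The following invariant holds at step 2.
\begin{itemize}
\item $Q\subseteq S$, and $Q$ contains every target below any of its members.
\item $Q$ lies in the subtree of $z_j$, and $U$ is its set of maximal elements.
\item If $j\ge1$, all targets in the subtree of $z_{j-1}$ are in $Q$.
\item $Q$ contains all targets in the subtree of an explored $y_i$, and none in the subtree of an unexplored one.
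\end{itemize}
Let $i\ge j$. If an unmarked target $u\preceq z_i$ exists, then $g_i\ge r_S(u)\ge\eta+\delta$. Otherwise, either $z_i\in Q$ and $g_i=0$, or $z_i\notin S$ and $g_i=r_S(z_i)\le\eta-\delta$. Step 2 therefore finds the lowest $z_i$ whose subtree contains an unmarked target.

Similarly, $\mu_{y_i}\ge\eta+\delta$ if the subtree of $y_i$ contains a target, and $\mu_{y_i}\le\eta-\delta$ otherwise. So step 3 explores $y_i$ exactly when its subtree contains an unmarked target. If it does not, $z_i$ is the only unmarked target in its own subtree. Both actions preserve the invariant, which proves the claim. We have also shown that every comparison in the ideal run has margin at least $\delta$.

\emph{A descent often finds a good node.} Call $z$ \emph{good} if $\mu_z\ge\eta/2$ and no child of $z$ has mean above $\eta$. Consider a descent from a node $v$ with $\mu_v>\eta$. For $z\preceq v$, let $w$ be the lowest node with $z\preceq w$ and $\mu_w\ge\eta/2$. Let $\phi(z)$ be the level of $w$ plus the distance from $z$ to $w$. Then $\phi\ge0$, $\phi(v)\le L$, and one step changes $\phi$ by at most one.

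The average in a coarse test is off by $\eta/4$ or more with probability at most $32A^{1-b}\le\frac1{12}$. With probability at least $\frac34$, this happens to none of the tests in a step. In that case, a step from a node $z$ that is not good decreases $\phi$. If $\mu_z<\eta/2$, the walk moves up. If $z$ has a child of mean above $\eta$, the walk moves to a child of mean at least $\eta/2$.

The drift of $\phi$ is thus at most $-\frac12$ away from good nodes. If $G$ is the expected number of good positions among the first $4L$, then
\[
0\le L+G-\tfrac12(4L-G).
\]
Hence $G\ge2L/3$, and the returned path contains a good node with probability at least $\frac16$.

\emph{The ideal run makes few calls.} Let $M$ be the number of calls. If $k=0$, then $M=1$. Otherwise every call is made at a node of mean above $\eta$, and the paths of different calls are disjoint. Choose one good node from each path that has one.

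No chosen node $z'$ lies strictly below another chosen node $z$. If it did, the top of the path through $z'$ would lie strictly below $z$, and a child of $z$ would have mean above $\eta$. The chosen nodes therefore have disjoint subtrees, and at most $k$ of these contain a target. By climbing, each remaining subtree has its leaves inside some $R_S(c)$ with $c\in C(S)\setminus S$. There are at most $2k+1$ such regions. Each has total mean below $\eta$ and so accommodates at most one chosen node.

At most $3k+1$ paths thus contain a good node, while each call produces such a path with conditional probability at least $\frac16$. It follows that $\E M\le6(3k+1)\le24s$, and $\Prob[M>24s/\gamma]\le\gamma$.

\emph{The stored errors stay small.} Condition on all descents. This fixes the ideal run and leaves the errors $e_u=\hat\mu_u-\mu_u$ independent. Let $V$ be the union of the sets $U$ of all currently active calls. A return does not change $V$. Each target enters $V$ once, when it is marked, and leaves at most once. The order of entry and the order of exit are both fixed, with ties broken in a fixed way.

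At any time, $\sum_{u\in V}e_u$ is a prefix sum in the first order minus a prefix sum in the second. Apply~\eqref{conc} to each order. With probability at least $1-\gamma$, we get $|\sum_{u\in V}e_u|<\delta/4$ at all times. The current $U$ is the current $V$ minus the value of $V$ at the start of the current call. On the same event, therefore,
\[
\Big|\sum_{u\in U}e_u\Big|<\delta/2\quad\text{at all times}.
\]

\emph{The actual run follows the ideal run.} Condition on descents and stored estimates for which the last bound holds and $M\le24s/\gamma$. As long as the two runs agree, the margin $\delta$ and~\eqref{conc} make every query correct with probability at least $\frac23$. The values $g_i$ are nondecreasing in $i$, so noisy binary search applies, and each decision errs with probability at most $p$. There are at most $2(k+2M)\le98s/\gamma$ decisions. The runs separate with probability at most $\gamma$, and the total failure probability is at most $3\gamma$.
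\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix a phase $s$ and its candidate $P$. Since $|P|\le s$, we have $\sum_cd_c\le6s$. A trial for $c$ uses $O(n_\delta d_c^q)$ samples.

\emph{A correct candidate.} Let $P=S$. By~\eqref{gap}, \eqref{conc} and Lemma~\ref{structure}(iii), the screen fails with probability at most $\gamma$. Each trial passes with probability at least $\frac23$. A round therefore fails with probability at most $\sum_cd_c/(18s)\le\frac13$ and has expected cost $O(n_\delta W(S))$. The outer test rejects with probability at most $\gamma$. By Wald's identity, its expected cost is $O(n_\delta W(S)\log\frac1\epsilon)$.

\emph{An incorrect candidate.} Let $P\neq S$. The test at the node given by Lemma~\ref{structure}(i) accepts with probability at most $\frac14$. The outer test therefore accepts with probability at most $\epsilon/8$ and uses $O(1)$ rounds in expectation. Since $q\ge2$, the expected cost of a round is
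\[
O\Big(n_\delta\sum_cd_c^q\log^2\frac{18s}{d_c}\Big)=O\Big(n_\delta\,s\sum_cd_c^{q-1}\Big)=O(n_\delta s^q).
\]

\emph{Sample complexity.} The screen costs $O(n_\delta s^q)$. Phase $s$ thus has expected cost $O(B(s))$, plus $O(n_\delta W(S)\log\frac1\epsilon)$ if $s\ge k$. A phase with $s\ge k$ fails to stop with probability at most $5\gamma\le2^{-q-1}$. Since $2B(s)\le B(2s)\le2^qB(s)$, the costs of the phases below $k$ and of those from $k$ onward are both bounded by geometric series. This gives the stated bound. It also shows that DCC stops almost surely, including when $k=0$.

\emph{Reliability.} We first show that early phases rarely pass the screen. Let $s\le k/8$. The regions $R_S(v)$, $v\in S$, are disjoint and each has total mean above $\eta$. At most $s$ of them contain a leaf that belongs to $P$. The leaves outside $P$ therefore have total mean at least $(k-s)\eta$.

By climbing, these leaves are covered by the at most $3s$ regions $R_P(c)$ with $c\in C(P)\setminus P$. One such $c$ satisfies
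\[
r_P(c)-\eta\ge\eta\Big(\frac{k-s}{3s}-1\Big)\ge\frac{\eta k}{6s}.
\]
By~\eqref{conc}, $\E|\tilde r(c)-r_P(c)|\le\delta\le\eta$. Markov's inequality shows that the screen passes with probability at most $6s/k$. These probabilities sum to at most $\frac32$ over the phases $s\le k/8$.

At most three phases have $k/8<s<k$, and the expected number of phases with $s\ge k$ is at most two. The error probability is hence at most $(\frac32+3+2)\epsilon/8<\epsilon$.
\end{proof}

\section*{Appendix C}

For $x\ge0$ and $|a|\le\sigma/4$, there are distributions $F_x$ and $F_{x,a}$ with means $x$ and $x+a$ that satisfy~\eqref{moment} and
\begin{equation}\label{shift}
\KL(F_x\|F_{x,a})\le2(2|a|/\sigma)^q .
\end{equation}
For $b=2$, take Gaussians of variance $\sigma^2$. For $b<2$, we use a two-point construction as in~\cite{BCL}. Let $F_x=F_{x,0}$ be the point mass at $x$. For $a\neq0$, put $\theta=(2|a|/\sigma)^q\le\frac14$, and let $F_{x,a}$ have mass $\theta$ at $x+a/\theta$ and the rest at $x$. Its central $b$th moment is at most $2^b|a|^b\theta^{1-b}=\sigma^b$, and the divergence is $-\log(1-\theta)\le2\theta$.

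\begin{proof}[Proof of Theorem~\ref{lower}]
We build one model with target set $S$ and a family of alternatives, such that each node distinguishes the model from at most five alternatives.

\emph{The base model.} The residual of an internal node is the sum of the residuals of its non-target children, and each of these is below $\eta$. Both children of an internal target are therefore non-targets with nonempty regions. Call the child with the larger $\kappa_S$ \emph{major} and the other \emph{minor}, breaking ties arbitrarily. Also call the root major if $\rho\notin S$ and $R_S(\rho)\ne\emptyset$. The regions of the major and minor nodes, together with the leaf targets, partition the leaves.

By Menger's theorem, $\kappa_S(c)$ is the largest number of edge-disjoint paths from $R_S(c)$ to $D_S(c)$. At most one of these passes through $c$. An internal target $v$ with major child $c$ thus has $\kappa_S(v)\le2\kappa_S(c)+1$, and
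\begin{equation}\label{Wmajor}
W(S)=O\Big(|S|+\sum_{c\text{ major}}\kappa_S(c)^q\Big).
\end{equation}

Let $h=(\eta-\delta)/2$, so that $h\ge8\delta$. We place weights on the leaves, and the mean of a leaf is the sum of its weights.
\begin{itemize}
\item In each major region, put a weight $h$ on the leftmost leaf and a weight $h$ on the rightmost leaf. The two leaves may coincide.
\item For an internal target $v$, put a weight $4\delta$ on one leaf $\ell(v)$ in the region of its minor child.
\item On a leaf target $v$, put the weights $h,h,4\delta$, and set $\ell(v)=v$.
\end{itemize}
Each $v\in S$ owns three weights and has $r_S(v)=\eta+3\delta$. By climbing, every other node has residual at most $2h=\eta-\delta$. With $f_z=F_{\mu_z}$, this is a model with target set $S$.

\emph{The alternatives.} There are three types.
\begin{enumerate}
\item[(a)] For each major $c$ with $\kappa=\kappa_S(c)\ge1$, take $\kappa$ edge-disjoint paths from leaves $x_i\in R_S(c)$ to nodes $u_i\in D_S(c)$. The $u_i$ are distinct, since each is entered through its parent edge. Move an amount $2\delta/\kappa$ from $\ell(u_i)$ to $x_i$, for all $i$ at once.
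\item[(b)] For each internal target $v$, move $4\delta$ from $\ell(v)$ to a leaf in the region of its major child.
\item[(c)] List the leaf targets from left to right. For each of them, move $4\delta$ to the next one, or delete this amount if it is the last.
\end{enumerate}
A move between two leaves changes $\mu_z$ exactly when the edge above $z$ lies on the path between them. In (a), the paths remain edge-disjoint when extended to the leaves $\ell(u_i)$. Every changed mean thus changes by $\pm a$, where $a=2\delta/\kappa$ in (a) and $a=4\delta$ in (b) and (c). Give each changed node the distribution $F_{\mu_z,\pm a}$.

\emph{Each alternative is a model with a different target set.} Define the \emph{outflow} of a node as zero if it is a target and as its residual otherwise. The residual of an internal node is the sum of the outflows of its children.

In (a), each $u_i$ keeps a residual of at least $\eta+\delta$, and no node in its subtree changes status or violates~\eqref{gap}. In both (a) and (b), a major region $R_S(c)$ gains $2\delta$ or $4\delta$. Let $z^*$ be the lowest common ancestor of its leftmost and rightmost leaves. The whole region lies in the subtree of $z^*$.

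Consider the nodes $z\preceq c$ outside the subtrees rooted in $D_S(c)$. Those with $z\not\succeq z^*$ have residual at most $h+4\delta\le\eta-\delta$. The node $z^*\notin S$ has residual at least $2h+2\delta=\eta+\delta$ and becomes a target. Those with $z^*\prec z\preceq c$ have residual zero. If $c$ is the root, we are done. Otherwise its parent $v\in S$ has residual and outflow $4\delta$ in (a), and zero in (b). In (c), the depleted leaf $v$ ceases to be a target and has outflow $2h$. The leaf that gains, if any, remains a target.

It remains to check~\eqref{gap} at the ancestors of $v$, where further targets may move. We use induction along the nodes of $S$ above $v$, with the hypothesis that the outflow of $v$ is a sum of some of its own three weights. Let $v'$ be the next node of $S$ above $v$. The subtrees hanging off the path from $v$ to $v'$ have unchanged outflows, which together consist of the three weights of $v'$. Every residual on this path is therefore of the form $ih+4\delta j$, with integers $i\ge0$ and $0\le j\le2$. If there is no $v'$, the same holds on the path to the root.

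Since $h\ge8\delta$, no such number lies in the interval $(2h,2h+2\delta)=(\eta-\delta,\eta+\delta)$. If a node strictly between $v$ and $v'$ becomes a target, it absorbs the outflow of $v$, and the outflow of $v'$ is a sum of some of its own weights. If not, $v'$ has residual at least $\eta+3\delta$ and outflow zero. The hypothesis holds at $v'$ in either case.

\emph{Each node is changed by at most five alternatives.} Assign each edge to the lowest node of $S$ at or above its upper end, or to the root if there is none. Alternative (a) for $c$ uses only edges assigned to nodes of $D_S(c)$ and to the parent of $c$, or to $c$ itself if $c=\rho$. Each target lies in $D_S(c)$ for at most one major $c$, by the proof of Lemma~\ref{structure}(iii). An edge is thus used by at most two alternatives of type (a).

Alternative (b) for $v$ uses only edges assigned to $v$. Finally, the leaf targets in any subtree are consecutive, so at most two alternatives of type (c) change a given mean.

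\emph{Summing the bounds.} Let $Z$ be the set of nodes changed by an alternative with step $a$. By~\eqref{com} and~\eqref{shift}, under the base model,
\[
\sum_{z\in Z}\E N_z\ge\frac18\Big(\frac\sigma{2a}\Big)^q\log\frac1\epsilon .
\]
There are $|S|$ alternatives of types (b) and (c). Summing over all alternatives gives
\[
5\,\E T\ge\frac{n_\delta}8\Big(8^{-q}|S|+4^{-q}\sum_{c\text{ major}}\kappa_S(c)^q\Big)\log\frac1\epsilon ,
\]
and~\eqref{Wmajor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
The upper bound follows from Theorem~\ref{upper} and $W(S)\le(6k)^q$. For the third term of the lower bound, apply Theorem~\ref{lower} to $k$ leaves of which no two are siblings. If $k>\sqrt K$, this term dominates the other two. Assume therefore that $k\le\sqrt K$.

Suppose that $M\ge2$ models have distinct target sets, and that each of their node distributions has divergence at most $I$ to the corresponding member of a common reference family. Under the reference family, one of these $M$ target sets is declared with probability at most $1/M$. For the corresponding model, \eqref{com} gives
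\begin{equation}\label{fano}
I\cdot\E T\ge\kl(3/4,1/M)=\Omega(\log M).
\end{equation}

Let $t$ be the largest power of two with $t\le k$. Split the leaves among $t$ subtrees of height $L'=L-\log_2t\ge L/2$. In the two families below, unspecified leaves have mean zero. A node whose mean $x$ is the same in all members has distribution $F_x$ in all of them and in the reference.

In the first family, one arbitrary leaf in each subtree has mean $2\eta$, so $M=2^{tL'}$. Every mean that varies is $0$ or $2\eta$. If $\sigma\ge8\eta$, use $F_0$ and $F_{0,2\eta}$, with the latter as reference. Otherwise use $F_0$ and $F_{2\eta}$, with their equal mixture as reference, so that $I\le\log2$. In both cases $I=O(1/n_\eta)$, and~\eqref{fano} gives $\Omega(n_\eta k\log K)$.

In the second family, the leftmost leaf of each subtree has mean $\eta-\delta$. In each subtree, choose a level $j\in\{1,\dots,L'\}$ and give mean $2\delta$ to a leaf whose lowest common ancestor with the leftmost leaf is at level $j$. These ancestors are the targets, \eqref{gap} holds, and $M=(L')^t$. Every mean that varies takes two values $x$ and $x+2\delta$. Use $F_x$ and $F_{x,2\delta}$, with the latter as reference. Then $I=O(1/n_\delta)$, and~\eqref{fano} gives $\Omega(n_\delta k\log\log K)$.
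\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{rules}]
\emph{Lower bound.} Let $S$ consist of $k$ leaves of which no two are siblings. Take the base means of Appendix C and alternative (a) for the root. Each node mean changes by at most $2\delta/k$, and the total amount moved is $2\delta$. By telescoping, the mean of a probe is a signed sum of at most $m$ node means. It therefore changes by at most $2\delta\min\{1,m/k\}$. Give the probes the distributions in~\eqref{shift} and apply~\eqref{com}, with the sum taken over probes.

\emph{Measuring a sum of residuals.} For any $H\subseteq C(P)$, we claim that $\sum_{c\in H}r_P(c)$ is a signed sum of at most $J=O(1+|P|/m)$ probe means. Call $1+|D_P(c)|$ the size of $c$. The sizes sum to at most $5|P|+1$. For a node of size above $m$, probe $c$ and subtract $\lceil|D_P(c)|/m\rceil$ probes that cover $D_P(c)$.

Pack the other nodes of $H$ into $O(1+|P|/m)$ groups of total size at most $m$, keeping members and nonmembers of $P$ in separate groups. For a group $G$, include its nodes and exclude $\bigcup_{c\in G}D_P(c)\setminus G$. If the lowest labeled node on the path from a leaf $x$ to the root is $c\in G$, then $x\in R_P(c)$, because all of $D_P(c)$ is labeled.

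Conversely, let $x\in R_P(c)$ with $c\in G$, and suppose that a labeled $z$ satisfies $x\preceq z\prec c$. Then $z\notin P$. So $G$ consists of nonmembers, and the parent of $z$ is a node of $P$ strictly below $c$. This contradicts $x\in R_P(c)$. The probe thus has mean $\sum_{c\in G}r_P(c)$, which proves the claim.

\emph{The strategy.} Keep DCC, but replace a round by two independent comparisons. Each draws a uniformly random subset $H\subseteq C(P)$ and estimates $\sum_{c\in H}r_P(c)$ from $n(J)$ fresh samples per probe. It passes if the estimate is within $\delta/4$ of the screen's value $\sum_{c\in H}\tilde r(c)$. The round passes if both comparisons pass, and it costs $O(n_\delta J^q)$ samples.

Given the screen, the rounds are independent and identically distributed. By~\eqref{conc}, each fresh estimate has error below $\delta/8$ with probability at least $0.99$. Write $\Delta(H)=\sum_{c\in H}(\tilde r(c)-r_P(c))$.

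Suppose that $P\neq S$ has passed the screen. Lemma~\ref{structure}(i) gives a node $c$ with $|\tilde r(c)-r_P(c)|\ge\delta$. Of two subsets that differ only in $c$, at least one has $|\Delta(H)|\ge\delta/2$. A round therefore passes with probability at most $0.51^2<\frac13$.

Suppose that $P=S$. For fixed $H$, the quantity $\Delta(H)$ is a combination of at most $4s$ independent errors with coefficients of absolute value at most two. By~\eqref{conc}, $\Prob[|\Delta(H)|\ge\delta/8]\le\gamma/10$. By Markov's inequality, with probability at least $1-\gamma$ over the screen, this event holds for at most a tenth of the subsets. A round then fails with probability at most $2(0.1+0.01)<\frac13$.

The rest of the proof of Theorem~\ref{upper} applies with $\lceil k/m\rceil^q$ in place of $W(S)$, and with $6\gamma\le2^{-q-1}$ in place of $5\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poisson}]
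Split the leaves among $k$ subtrees of height $L'=\log_2(K/k)$. In each, give the leftmost leaf mean $2\eta$. In each of the $L'$ subtrees hanging off the path to that leaf, give one leaf the small mean $(\eta-\delta)/(kL')$. All other leaves have mean zero. The $k$ large leaves are the targets, and the root has residual $\eta-\delta$.

In the alternative, move $2\delta/(kL')$ from each large leaf to each of its $L'$ small leaves. The large leaves keep means of at least $\eta+\delta$, and the root becomes a target with residual $\eta+\delta$. All other residuals are at most $(\eta+\delta)/2$ in both models, so~\eqref{gap} holds.

Poisson distributions with means $x$ and $y$ have divergence at most $(x-y)^2/y$. A node whose subtree contains a large leaf has mean at least $\eta$, and its mean changes by at most $2\delta/k$. Its divergence is at most $4\delta^2/(\eta k^2)$. The subtree of any other node contains at most one small leaf, so its divergence is at most $4\delta^2/(\eta kL')$. Inequality~\eqref{com} gives the result.
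\end{proof}

\end{document}
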